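\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}

\title{\bf An $\bO(N\log\log N)$ dynamic programming approach for nearly isotonic
optimization with general piecewise quadratic regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized nearly isotonic optimization (GNIO) model of Yu, Chen and Li couples
separable convex losses through asymmetric total variation penalties, and their dynamic
programming algorithm depends on this particular penalty. We allow every loss, and every
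penalty on consecutive differences, to be an arbitrary convex piecewise quadratic function,
possibly nonsmooth and extended-valued. We give a deterministic algorithm that finds an exact
minimizer, or reports that there is none, in $\bO(N\log\log N)$ arithmetic operations, where
$N$ is the total number of pieces. This improves the $\bO(n\log n)$ bounds for Lipschitz
isotonic regression and for capacitated lot-sizing with linear costs. It also extends the
$\bO(n\log\log n)$ bound of Kolmogorov, Pock and Rol\'inek, which requires piecewise linear
losses and total variation penalties, to the whole class. The algorithm guesses the outcomes
of comparisons in such a way that a wrong guess leaves few breakpoints to be sorted.
\end{abstract}

\section{Introduction}

This paper concerns the exact solution of the convex problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\quad \sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1} r_i(x_{i+1}-x_i),
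\end{equation}
where the $f_i$ are losses and the $r_i$ are regularizers. Both may take the value $+\infty$,
so bounds on the variables and on their differences are included. Our only assumption is the
following.

\begin{assumption}\label{as:plq}
Each $f_i$ and each $r_i$ is proper, closed, convex and piecewise quadratic: its domain is a
closed interval, divided into finitely many pieces on each of which the function is a
polynomial of degree at most two. The input lists the pieces from left to right, and $N$
denotes their total number.
\end{assumption}

\noindent We do not require smoothness, strict convexity, general position or the existence of
a minimizer. As usual for these problems, time counts arithmetic operations $(+,-,\times,\div)$,
comparisons of real numbers and memory accesses. No rounding is used.

Problem \eqref{eq:main} contains the generalized nearly isotonic optimization (GNIO) problem of
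Yu, Chen and Li \cite{YCL} with piecewise quadratic losses, which is the case
\begin{equation}\label{eq:gnio}
r_i(t)=\lambda_i(-t)_+ +\mu_i(t)_+,\qquad 0\le\lambda_i,\mu_i\le+\infty .
\end{equation}
It therefore contains isotonic regression, nearly isotonic regression and the fused lasso.
Other regularizers give problems outside the GNIO model. One is Lipschitz isotonic regression
\cite{APS},
\begin{equation}\label{eq:lir}
\min_{x\in\R^n}\ \sum_{i=1}^n w_i(x_i-y_i)^2\quad\text{s.t.}\quad
0\le x_{i+1}-x_i\le\gamma_i,\quad i=1,\dots,n-1,
\end{equation}
with $w_i>0$ and $\gamma_i\ge0$. Others are smoothing with Huber penalties, capacitated
lot-sizing, and box constrained quadratic programming with a tridiagonal Hessian.

We next recall the known running times. For the regularizer \eqref{eq:gnio}, the main theorem of
\cite{YCL} shows that a dynamic programming (DP) step truncates the subdifferential of the value
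function to $[-\lambda_i,\mu_i]$. Building on \cite{Johnson,Rote}, that paper obtains $\bO(n)$ time
for squared losses and $\bO(n\log n)$ time for absolute losses. Kolmogorov, Pock and Rol\'inek
\cite{KPR} treat such regularizers for losses with $\bO(1)$ pieces each. They obtain
$\bO(n\log n)$ time for piecewise quadratic losses, also on trees, and $\bO(n\log\log n)$ time for
piecewise linear losses on a chain. The last bound is the closest predecessor of ours. It rests on
the fact that, under \eqref{eq:gnio}, each level set of the solution solves a separate minimum cut
problem \cite{Hochbaum}. This separation fails for general regularizers, and already for
\eqref{eq:lir}.

For \eqref{eq:lir}, Agarwal, Phillips and Sadri \cite{APS} achieve $\bO(n\log n)$ time by storing
the derivative of the value function in a search tree that supports affine transformations. With
routine changes their technique solves \eqref{eq:main} in $\bO(N\log N)$ time. Ahuja and Hochbaum
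\cite{AH} solve capacitated lot-sizing with linear costs in $\bO(n\log n)$ time. For general convex
$f_i$ and $r_i$, Lu and Hochbaum \cite{LH} compute approximate solutions by propagating the
optimality conditions along the chain, and Mo, Shalev-Shwartz and Sh\'artov \cite{MSS} give a general
recursion on subgradients. We know of no $o(N\log N)$ algorithm for \eqref{eq:main}, or even for
\eqref{eq:lir}. A better implementation of the usual forward pass cannot provide one, because
computing all its truncation points is as hard as sorting \cite[Section 4.3]{KPR}. This raises a
question:

\begin{center}
\emph{Can problem \eqref{eq:main} be solved faster than sorting for arbitrary regularizers?}
\end{center}

We prove that it can. \textbf{Under Assumption \ref{as:plq}, problem \eqref{eq:main} is solved
exactly and deterministically in $\bO(N\log\log N)$ time} (Theorem \ref{thm:main}).

The algorithm moves along the chain and asks whether trial solutions are too low or too high. A
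reliable answer requires following the trial solution to the end of the chain, which is too
expensive to do often. Each dyadic part of the chain therefore answers a question itself whenever
the trial solution lies below, or above, almost all undecided breakpoints of that part. If such a
guess later proves wrong, almost all breakpoints of the part become decided at once, and the rest
can be sorted. As a result, only polylogarithmically many trial solutions pass through any position.
A geometric data structure evaluates all of them in amortized time $\bO(\log\log N)$ per breakpoint.

Several ingredients are borrowed. Trial solutions are propagated as in \cite{LH}, the search tree is
that of \cite{APS}, and short blocks are treated separately as in \cite{KPR}. Our geometric structure
is a tree of convex regions in the manner of Overmars and van Leeuwen \cite{OvL}, and its analysis
adapts the zone theorem for line arrangements \cite{CGL}. Related in spirit is the recent use of soft
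heaps to evaluate priority queue operations without revealing intermediate results \cite{BGK}. The
guessing scheme and the amortized evaluation of trial solutions are, to our knowledge, new.

Section \ref{sec:prelim} turns \eqref{eq:main} into a boundary value problem in the plane. Section
\ref{sec:dp} gives the algorithm and proves it correct. Section \ref{sec:impl} contains the
implementation and the running time analysis. Applications and conclusions follow in Sections
\ref{sec:app} and \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

A \emph{state} is a point $z=(x,p)\in\R^2$. We use two partial orders on states:
\[
z\le z'\iff x\le x',\ p\le p';\qquad\qquad z\preceq z'\iff x\ge x',\ p\le p'.
\]
A \emph{monotone polyline} is a polygonal curve with finitely many edges that is totally ordered
by $\le$.

A vector $x$ solves \eqref{eq:main} if and only if there are $p_0=0,p_1,\dots,p_{n-1},p_n=0$ with
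\[
p_i-p_{i-1}\in\partial f_i(x_i)\quad(1\le i\le n),\qquad
p_i\in\partial r_i(x_{i+1}-x_i)\quad(1\le i<n).
\]
No constraint qualification is needed: the directional derivatives of all terms are polyhedral, so
\cite[Theorems 23.8 and 23.9]{Rock} apply to them. Put $\nu=2n-1$ and
$(u_0,\dots,u_{\nu+1})=(p_0,x_1,p_1,\dots,x_n,p_n)$. The conditions become
\begin{equation}\label{eq:kkt}
(u_j,\ u_{j+1}-u_{j-1})\in G_j\quad(1\le j\le\nu),\qquad u_0=u_{\nu+1}=0,
\end{equation}
where $G_{2i-1}$ is the graph of $\partial f_i$ and $G_{2i}$ is the graph of $(\partial r_i)^{-1}$.
These are monotone polylines, unbounded in both directions, with $\bO(N)$ edges in total. If $G_j$ is
a line, we declare one of its points a vertex. The following bound is proved in the Appendix.

\begin{lemma}\label{lem:bound}
One can compute in $\bO(N)$ time a number $M>0$ such that the open square $(-M,M)^2$ contains all
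vertices of all $G_j$ and, if \eqref{eq:kkt} is solvable, all the points
$(u^*_j,u^*_{j+1}-u^*_{j-1})$ of some solution $u^*$.
\end{lemma}

A \emph{ramp} is a set-valued map $\varphi$ on $\R$ whose graph consists of three pieces, numbered
$0,1,2$: a horizontal ray ending at $(c_0,v_0)$, the segment from there to a different point
$(c_1,v_1)\ge(c_0,v_0)$, and a horizontal ray to the right. It is a \emph{jump} if $c_0=c_1$. A
\emph{stage} $j$ consists of a ramp $\varphi_j$ and a coordinate $\xi_j\in\{x,p\}$. It changes a
state $z$ by adding an element of $\varphi_j(\xi_j(z))$ to the other coordinate. Given stages
$1,\dots,m$, a \emph{trajectory} is a sequence $z_0,\dots,z_m$ in which stage $j$ changes $z_{j-1}$
into $z_j$.

\begin{proposition}\label{prop:reduce}
In $\bO(N)$ time one can construct a number $R>0$ and $m=\bO(N)$ stages, with $m\ge4$ a power of two,
such that the following holds whenever \eqref{eq:main} has a minimizer.
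\begin{enumerate}
\item[(i)] Every trajectory from $(-R,0)$ ends with $p\le0$, and every trajectory from $(R,0)$ ends
with $p\ge0$.
\item[(ii)] Every trajectory with $p=0$ at both ends yields a solution of \eqref{eq:kkt} in $\bO(N)$
time.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\widetilde G_j$ be $G_j\cap[-M,M]^2$, continued by horizontal rays at both ends. It is the graph
of a sum of ramps, one for each nonhorizontal edge and one constant ramp. Make these ramps into
stages, which read $x$ for odd $j$ and $p$ for even $j$, in the order $j=1,\dots,\nu$. Pad with zero
ramps. A trajectory with $p=0$ at both ends then gives a solution $u$ of \eqref{eq:kkt} with
$\widetilde G_j$ in place of $G_j$.

Take $u^*$ from Lemma \ref{lem:bound}; it also solves the modified system. Write
$\delta_j=u_{j+1}-u_{j-1}$, and define $\delta^*_j$ likewise. The sum
$\sum_j(u_j-u_j^*)(\delta_j-\delta_j^*)$ telescopes to zero. Its terms are nonnegative, so each
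vanishes. Suppose that $(u_j,\delta_j)$ lies on the added right ray, beyond its initial point. Then
$u_j>u_j^*$, so $\delta_j=\delta_j^*\in(-M,M)$. Thus $G_j$ is horizontal from abscissa $u_j^*$ to $M$.
It has no further vertex, so it contains the added ray. The left ray is symmetric. This proves (ii).

Let $R=(n+1)M$. Each $\widetilde G_{2i}$ changes $x$ by at most $M$, so a trajectory from $(R,0)$ has
$x_i>M$ for all $i$. Each $\widetilde G_{2i-1}$ then adds its largest value to $p$, and the final $p$
is at least $\sum_i\delta^*_{2i-1}=0$. The other half of (i) is symmetric.
\end{proof}

The \emph{digit} of a state $z$ at stage $j$ is $0$, $1$ or $2$ according as $\xi_j(z)\le c_0$,
$c_0<\xi_j(z)\le c_1$ or $\xi_j(z)>c_1$. Let $F_j^d$ be the affine map of $\R^2$ that performs stage
$j$ using the line through piece $d$ of the ramp. For a jump, digit $1$ does not occur and $F_j^1$ is
not defined. Each $F_j^d$ has a nonnegative matrix of determinant one. Put $F_j(z)=F_j^d(z)$, where
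$d$ is the digit of $z$. We call the successive application of the maps $F_j$ a \emph{shot}.

\begin{lemma}\label{lem:order}
Each $F_j$ is a bijection of $\R^2$ that preserves $\le$, and $F_j^{-1}$ preserves $\preceq$. All
states and digits of a shot are nondecreasing functions of its initial state.
\end{lemma}

\begin{proof}
If $\xi_j=x$, then $F_j^{\pm1}(x,p)=(x,\,p\pm\min\varphi_j(x))$, and $\min\varphi_j$ is nondecreasing.
The claims follow from this formula. The case $\xi_j=p$ is symmetric.
\end{proof}

\section{A dynamic programming algorithm for solving (\ref{eq:main})}\label{sec:dp}

We first describe the DP recursion, and then show how to find the required trajectory while
computing only a small part of it.

\subsection{An explicit updating formula}

Let $\Gamma_0$ be the segment from $(-R,0)$ to $(R,0)$. Given a compact monotone polyline
$\Gamma_{j-1}$, define
\begin{equation}\label{eq:update}
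\Gamma_j=\Gamma_j^0\cup\Gamma_j^1\cup\Gamma_j^2,\qquad
\Gamma_j^d=F_j^d\bigl(\operatorname{cl}\{z\in\Gamma_{j-1}: z\text{ has digit $d$ at stage $j$}\}\bigr),
\end{equation}
except that $\Gamma_j^1$ is defined differently for a jump. If both digits $0$ and $2$ occur, let the
\emph{anchor} $a_j$ be the greatest point of $\Gamma_{j-1}$ with digit $0$, and let $\Gamma_j^1$ be
the segment from $F_j^0(a_j)$ to $F_j^2(a_j)$. We call this segment the \emph{filler}. If only one
digit occurs, $\Gamma_j^1$ is empty.

By Lemma \ref{lem:order}, $\Gamma_j$ is again a compact monotone polyline. Its nonempty arcs
$\Gamma_j^d$ appear in the order of $d$, and consecutive ones share an endpoint. Define the
predecessor map $\beta_j:\Gamma_j\to\Gamma_{j-1}$ to be the constant $a_j$ on a filler and
$(F_j^d)^{-1}$ on every other arc $\Gamma_j^d$. This map is continuous and nondecreasing, it satisfies
$\beta_j(F_j(z))=z$, and stage $j$ can change $\beta_j(w)$ into $w$. Hence every $z\in\Gamma_t$ is the
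end of a trajectory from $\Gamma_0$, formed by its \emph{ancestors} $z_t=z$ and
$z_{j-1}=\beta_j(z_j)$.

For the regularizer \eqref{eq:gnio} with finite parameters, the fillers are horizontal segments at
heights $-\lambda_i$ and $\mu_i$. In this sense \eqref{eq:update} generalizes the truncation formula
of \cite[Theorem 1]{YCL}.

A \emph{window} is a set of stages $W=\{s+1,\dots,t\}$ obtained from $\{1,\dots,m\}$ by repeated
halving. A vector $\sigma\in\{0,1,2\}^W$ is a \emph{label} of $z\in\Gamma_t$ if
$z_j\in\Gamma_j^{\sigma_j}$ for all $j\in W$. A point may have several labels. The digits of a shot
through $W$ from a point of $\Gamma_s$ form a label of its final state. The definition of a label and
the next lemma apply to any interval of stages.

\begin{lemma}\label{lem:segment}
Let $[a,b]\subseteq\Gamma_s$ be a straight segment. Suppose that $z\le z'$ in $\Gamma_t$ have a common
label $\tau$ and that $z_s,z_s'\in[a,b]$. Then the arc of $\Gamma_t$ from $z$ to $z'$ is a straight
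segment, and each of its points has label $\tau$ and an ancestor in $[a,b]$.
\end{lemma}

\begin{proof}
The ancestors of an intermediate point lie between $z_j$ and $z'_j$, hence in $\Gamma_j^{\tau_j}$ for
$j>s$ and in $[a,b]$ for $j=s$. The arc from $z_j$ to $z'_j$ is either part of a filler or an affine
image of the arc from $z_{j-1}$ to $z'_{j-1}$. By induction it is a segment.
\end{proof}

We store a label as a complete binary tree on $W$. The node of a subwindow $V$ holds
$\sum_{j\in V}\sigma_j$ and the composition of the affine branches of the maps $\beta_j$, $j\in V$,
selected by $\sigma$. This composition is constant if a filler is selected in $V$, and is invertible
otherwise. Nodes are never modified and may be shared. Labels on the two halves of a window are
therefore concatenated in $\bO(1)$ time.

\subsection{Closing a bracket by sorting}

Fix $W$ and a segment $[a,b]\subseteq\Gamma_s$. A \emph{probe} is a pair $P=(z,\sigma)$, where
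$z\in\Gamma_t$, $z_s\in[a,b]$, and $\sigma$ is a label of $z$. Its weight is $|P|=\sum_j\sigma_j$. We
write $(z,\sigma)\le(z',\sigma')$ if $z\le z'$ and $\sigma\le\sigma'$.

Our procedures hold a \emph{bracket} $P^-\le P^+$ of probes $P^\pm=(z^\pm,\sigma^\pm)$. A procedure
may \emph{ask} its caller about any probe $Q$ with $P^-\le Q\le P^+$. The answer \emph{low} sets
$P^-\gets Q$, and the answer \emph{high} sets $P^+\gets Q$. Nothing is assumed about how answers are
chosen. The procedure \emph{closes} the bracket by returning a common label $\tau$ of $z^-$ and $z^+$
with $\sigma^-\le\tau\le\sigma^+$.

\begin{proposition}\label{prop:sort}
Let $P^-=(z,\sigma)\le P^+=(z',\sigma')$ and $\kappa=|P^+|-|P^-|$. Let $D$ be the number of subwindows
of $W$ on which $\sigma$ and $\sigma'$ differ. There is a procedure {\bf sort} that closes the bracket
with at most $\lceil\log_2(\kappa+1)\rceil$ questions, in $\bO((D+1)\log(2|W|))$ time.
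\end{proposition}

\begin{proof}
Since $\sigma\le\sigma'$, the labels agree on a subwindow exactly when their sums there agree.
Descending both trees, we partition $W$ into $\bO(D+1)$ subwindows. Each is either a part on which the
labels agree or a single stage at which they differ. The stored maps give the ancestors of $z$ and
$z'$ at all boundaries between parts.

We process the parts from left to right. At boundary $j$ we keep a list
\[
z_j=w_0\le w_1\le\dots\le w_h\le w_{h+1}=z_j'
\]
of points of $\Gamma_j$, with repetitions allowed. Each inner entry is tagged with a stage, and stage
$i$, $s<i\le j$, is the tag of $\sigma_i'-\sigma_i$ entries. Let $\tau^l$ be $\sigma$, restricted to
these stages and increased by one at the tag of each of $w_1,\dots,w_l$. The invariant is that
$\tau^l$ is a label of both $w_l$ and $w_{l+1}$. By Lemma \ref{lem:segment}, the list then describes
the arc from $z_j$ to $z_j'$ as a polyline, and $\tau^l$ is valid along its $l$th edge. Initially the
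list is $z_s,z_s'$.

Consider a part on which the labels agree. If no filler is selected in it, apply the inverse of its
stored map to the whole list. Otherwise $z$ and $z'$ have the same ancestor at the start of the part,
so all entries coincide. Move the last entry to the ancestor of $z'$ at the end of the part, and all
others to that of $z$. In both cases the invariant is preserved.

Now consider a stage $j$ with $\sigma_j<\sigma_j'$. For $\sigma_j\le d<\sigma'_j$, the common endpoint
of $\Gamma_j^d$ and $\Gamma_j^{d+1}$ lies between $z_j$ and $z_j'$. Its predecessor $y_d$ therefore
lies on the current polyline, and is the greatest point there with $\xi_j\le c_d$. Find $y_d$ by binary
search and interpolation, and insert it with tag $j$. The new entries divide the list into ranges, one
for each digit from $\sigma_j$ to $\sigma_j'$.

For a jump, $y_d$ is the anchor, and we place the new entries so that the range of digit $1$ has no
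old inner entry. We insert them next to each other if $(\sigma_j,\sigma'_j)=(0,2)$. If $\sigma_j=1$,
the first entry is the anchor and we insert just after it. If $\sigma'_j=1$, the last entry is the
anchor and we insert just before it.

Next, move each $y_d$ to the common endpoint of $\Gamma_j^d$ and $\Gamma_j^{d+1}$, apply $F_j^d$ to the
old inner entries in range $d$, and reset the outer entries to $z_j$ and $z_j'$. Each entry now has its
former value as predecessor, and both ends of each edge in range $d$ lie in $\Gamma_j^d$. So the
invariant holds again.

Following \cite{APS}, keep the list in a balanced search tree whose nodes carry pending affine maps. A
search, an insertion, or the application of an affine map to a range costs $\bO(\log(\kappa+2))$. Each
part needs $\bO(1)$ such operations.

At the end, $Q_0=P^-$, $Q_l=(w_l,\tau^l)$ for $1\le l\le\kappa$, and $Q_{\kappa+1}=P^+$ form a chain of
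probes. Binary search narrows the bracket to some $(Q_l,Q_{l+1})$, and $\tau^l$ closes it. Each label
needed is built in $\bO(D+1)$ time, because $\kappa\le2D$ and all but $D$ nodes are shared with
$\sigma$. Finally, $\kappa\le2|W|$.
\end{proof}

\subsection{Closing a bracket with guessed answers}

Applied to the whole chain, {\bf sort} takes $\bO(m\log m)$ time. We shall apply it only to short
windows and to brackets of small weight difference. Put $L=\log_2m$, and let $k$ be the least power of
two with $k\ge\min\{m,L^4\}$. Windows of length $k$ are called \emph{blocks}.

Algorithm \ref{alg:search} calls itself on the left half $W_1$ and then on the right half $W_2$ of $W$.
It \emph{extends} their questions to probes of $W$ as follows.
\begin{itemize}
\item For a probe $(z,\sigma)$ of $W_1$, shoot from $z$ through $W_2$. Take the final state, and append
the digits of the shot to $\sigma$.
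\item For a probe $(z,\sigma)$ of $W_2$, take $(z,\tau_1\sigma)$, where $\tau_1$ is the label returned
for $W_1$.
\end{itemize}
The probes $I^-$ and $I^+$ record what the halves have been told, whereas $P^-$ and $P^+$ record what
the caller has confirmed.

\begin{algorithm}[ht]
\caption{{\bf search}$(W,[a,b])$, for a segment $[a,b]\subseteq\Gamma_s$ and $|W|\ge k$}
\label{alg:search}
\begin{algorithmic}[1]
\State $P^-,P^+\gets$ the probes given by the shots from $a$ and $b$ through $W$\label{ln:init}
\State {\bf if} $|W|=k$ {\bf then return} {\bf sort}$(P^-,P^+)$\label{ln:block}
\State $I^-\gets P^-$, \ $I^+\gets P^+$, \ $\Delta\gets|W|/L^3$
\State $\tau_1\gets$ {\bf search}$(W_1,[a,b])$; let $a'\le b'$ be the states of its final bracket
\State $\tau_2\gets$ {\bf search}$(W_2,[a',b'])$
\State ask about $I^-$; {\bf if} the answer is high {\bf then return} {\bf sort}$(P^-,P^+)$\label{ln:f1}
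\State ask about $I^+$; {\bf if} the answer is low {\bf then return} {\bf sort}$(P^-,P^+)$\label{ln:f2}
\State {\bf return} $\tau_1\tau_2$
\Statex
\Statex \emph{When one of the two recursive calls asks a question, with extension $Q$:}
\State {\bf if} $|Q|-|P^-|\le\Delta$ {\bf then} answer low
\State {\bf else if} $|P^+|-|Q|\le\Delta$ {\bf then} answer high
\State {\bf else} ask about $Q$ and pass on the answer\label{ln:pass}
\State set $I^-\gets Q$ if the answer given is low, and $I^+\gets Q$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
Whatever answers it receives, {\bf search} closes its bracket and asks at most $q=2L^3+L+4$ questions.
If it calls {\bf sort} in line \ref{ln:f1} or \ref{ln:f2}, then $|P^+|-|P^-|\le|W|/L^3$ at that moment.
\end{theorem}

\begin{proof}
We use induction on $|W|$. For a block, Proposition \ref{prop:sort} applies with $\kappa\le2m$. Let
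$W$ be larger.

We first show that every extension $Q$ is a probe with $I^-\le Q\le I^+$. During the first call,
$I^\pm$ are the extensions of the ends of that call's bracket, and extension preserves order by Lemma
\ref{lem:order}. When this call returns, Lemma \ref{lem:segment} shows that $[a',b']$ is a segment of
the curve, and that all its points have label $\tau_1$ and an ancestor in $[a,b]$. So the second call
is legitimate and its questions extend to probes of $W$. Its initial bracket has the same states as
$I^\pm$ and the same digits on $W_2$. Moreover, $\tau_1$ lies between the labels of $I^-$ and $I^+$ on
$W_1$. Both properties persist as the bracket of the second call and $I^\pm$ are updated. They give
$I^-\le Q\le I^+$ during that call. They also show that, afterwards, $\tau_1\tau_2$ is a common label
of the states of $I^-$ and $I^+$ and lies between their labels.

Each of the three ways of answering preserves
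\begin{equation}\label{eq:inv}
P^-\le I^-\le I^+\le P^+,\qquad |I^-|-|P^-|\le\Delta,\qquad |P^+|-|I^+|\le\Delta .
\end{equation}
Hence all questions asked are admissible. If $I^-$ is answered high, the new bracket is $(P^-,I^-)$.
If $I^+$ is answered low, it is $(I^+,P^+)$. In these cases the weight difference is at most $\Delta$
by \eqref{eq:inv}, and {\bf sort} closes the bracket. In the remaining case the bracket is $(I^-,I^+)$,
which $\tau_1\tau_2$ closes.

Initially $|P^+|-|P^-|\le2|W|$. A question in line \ref{ln:pass} lowers this difference by more than
$\Delta$, whichever the answer, so there are at most $2L^3$ such questions. Lines \ref{ln:f1} and
\ref{ln:f2} ask at most two more directly, and at most $L+2$ through {\bf sort}.
\end{proof}

Note that each window is searched only once, even when guesses are wrong.

\section{Implementation details of Algorithm \ref{alg:search}}\label{sec:impl}

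It remains to evaluate the shots. By Theorem \ref{thm:search}, $\bO(L^4)$ shots pass through a block,
and computing each of them stage by stage would be too slow. We show that together they cost
$\bO(k\log k)$ per block.

\subsection{Regions on which the digits are constant}

Fix a block, and suppose for now that its shots start at states $z^1\le z^2\le\cdots$, all bounded
above by a known state. One shot from that state gives a number $Z$ exceeding every coordinate that
will occur. Attach four \emph{tests} to each stage $j$. They concern the state entering the stage, and
ask whether
\[
\xi_j>c_0,\qquad \xi_j>c_1,\qquad x>Z,\qquad p>Z.
\]
The last two are never passed by the given shots and serve only to keep regions bounded.

For a subwindow $V$ of the block and a state $z$ entering $V$, let $S(z)$ be the set of tests of $V$
passed by the shot from $z$. It is nondecreasing in $z$ and determines the digits $\sigma$ of the shot.
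For $z$ on one of the given shots, put
\[
\Pi_V(z)=\{z'\ge z: S(z')=S(z)\}.
\]
Call a sequence of states \emph{linearized} if it follows the affine maps $F_j^{\sigma_j}$. A shot from
$z'\ge z$ passes every test in $S(z)$. By induction along $V$, such a $z'$ belongs to $\Pi_V(z)$
exactly when its linearized sequence passes no other test. So $\Pi_V(z)$ is a compact convex polygon,
cut from the quadrant $\{z'\ge z\}$ by one inequality with nonnegative normal for each test outside
$S(z)$. With any point, it contains all smaller points of the quadrant.

If the polygon has interior, it has two sides on the boundary of the quadrant. Its other sides, the
\emph{outer} sides, form a chain that increases in $\preceq$, from lower right to upper left. If it has
no interior, it is a point or an axis-parallel segment. We then treat it as a rectangle with two outer
sides.

Suppose that $\Pi_V$ is formed for the first shot, and again whenever the digits on $V$ change. This
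happens at most $2|V|+1$ times. The next lemma is our version of the zone theorem.

\begin{lemma}\label{lem:zone}
The polygons formed for $V$ have $\bO(|V|)$ sides in total.
\end{lemma}

\begin{proof}
Let $E$ be an outer side of $\Pi_V(z)$ other than the first and the last. It lies on the line of a test
$e$, at some stage $j$. We claim that the inequality of $e$ was not tight anywhere on an earlier polygon
of $V$. Each test then accounts for at most one such side, and the total is at most $4|V|+4(2|V|+1)$.

Let $\ell$ be the line of states entering stage $j$ at which the coordinate tested by $e$ equals its
threshold. The maps $F_i$ are bijections, so each point of $\ell$ lies on exactly one shot through $V$.
The line $\ell$ is parallel to an axis and is thus totally ordered by both $\le$ and $\preceq$. By Lemma
\ref{lem:order}, each coordinate of this shot, before or after stage $j$, is monotone along $\ell$.

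The shots from $E$ meet $\ell$ in a segment $\bar E$ of positive length, and pass exactly the tests in
$S(z)$. Take $y\in\ell$ slightly beyond an endpoint of $\bar E$. The linearized sequence through $y$
passes the test of the adjacent outer side, which is not in $S(z)$. It still passes all tests in $S(z)$,
because these are strict inequalities. The shot through $y$ must then also pass a test outside $S(z)$.
Indeed, if it did not, induction forwards and backwards from $y$ would show that it has digits $\sigma$
and equals the linearized sequence. The backward step uses that a stage does not change the coordinate
it reads.

Since $y$ can be arbitrarily close to the endpoint, monotonicity shows that the shot through any point
of $\ell\setminus\bar E$ passes a test outside $S(z)$. Hence no shot that passes only a proper subset of
$S(z)$ enters stage $j$ on $\ell$. All shots from earlier polygons are of this kind, which proves the
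claim.
\end{proof}

\subsection{Evaluating the shots}

We use two elementary facts on convex polygons. First, the half-planes in a constant number of lists,
each sorted by normal direction, can be intersected in linear time \cite{PS}. Second, if a convex set
$C$ meets a polygon $\Pi$, then $C\cap\Pi$ is unchanged when we omit the inequalities of sides of $\Pi$
that miss $C$. To see this, join a point of $C\cap\Pi$ to a point $y\in C\setminus\Pi$. The segment
leaves $\Pi$ through a side that meets $C$ and whose inequality $y$ violates.

\begin{lemma}\label{lem:rising}
Suppose that $g$ states $z^1\le\dots\le z^g$, with a known upper bound, are presented one at a time. The
final states and labels of their shots through a block can be reported online in $\bO(k\log k+g)$ total
time. The same holds for a nonincreasing sequence with a known lower bound.
\end{lemma}

\begin{proof}
Each subwindow $V$ stores its current label and the last polygon $\Pi_V$ formed for it, as an array of
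sides. To process a state $z$ entering $V$, we test whether $z\in\Pi_V$. If so, the label is unchanged
and its stored map gives the final state. If not, we process the halves $V_1$ and $V_2$ in turn,
concatenate their labels, and rebuild
\begin{equation}\label{eq:rebuild}
\Pi_V=\{z'\ge z\}\cap\Pi_{V_1}\cap A^{-1}(\Pi_{V_2}).
\end{equation}
Here $A$ is the composition of the maps $F_j^{\sigma_j}$ over $V_1$. A single stage is handled directly,
and the first shot builds all polygons.

There are $\bO(k\log k)$ rebuilds, and hence $\bO(k\log k+g)$ membership tests. For these we keep two
pointers in the outer chain of $\Pi_V$, which skip the sides lying strictly below $z$ or strictly to its
left. The pointers only move inwards, and membership is decided by the side at the abscissa of $z$. By
Lemma \ref{lem:zone}, all polygons together have $\bO(k\log k)$ sides. It therefore suffices to charge
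each rebuild to sides, with $\bO(1)$ charged to each side overall. There are three cases.

\emph{Case 1: the labels of both halves have changed.} We compute \eqref{eq:rebuild} directly and charge
the sides of the two new polygons.

\emph{Case 2: only the label of $V_2$ has changed.} Let $h$ be the number of sides of the new
$\Pi_{V_2}$, and put $C=A^{-1}(\Pi_{V_2})$. The pointers give access to the outer chain of
$\Pi'=\Pi_{V_1}\cap\{z'\ge z\}$. If $\Pi'$ has no interior, we intersect directly in $\bO(h)$ time.
Otherwise we claim that the points of the chain outside $C$ form a connected set.

Two points on a side of $\Pi'$ have shots that agree in one coordinate at some position in $V_1$. The
shots are comparable in $\le$ there, so the images of the two points under $A$ are comparable. As we
traverse the boundary of $A(\Pi')$ from its least point $Az$, the function $x+p$ first increases and then
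decreases. By comparability, the point itself first increases and then decreases in $\le$. Since
$\Pi_{V_2}$ is closed downwards within its quadrant, the claim follows.

For $i=h,2h,4h,\dots$, do the following. If the chain has at most $2i$ sides, keep them all and stop.
Otherwise test, in $\bO(h)$ time, the vertex after the first $i$ sides and the vertex before the last $i$
sides. If both lie outside $C$, the sides between them miss $C$; omit these and stop. We then compute
\eqref{eq:rebuild} from the sides kept. The total time is $\bO(i)$ for the final $i$. If $i>h$, a vertex
tested in the previous round lay in $C$. By the claim, so does the whole chain on one side of that
vertex. The new $\Pi_V$ thus has at least $i/2$ sides. We charge the sides of $\Pi_V$ and $\Pi_{V_2}$.

\emph{Case 3: only the label of $V_1$ has changed.} Now put $C=A(\Pi_{V_1})$, and let $h$ be its number
of sides. We need $C\cap\Pi_{V_2}$. We maintain a contiguous range of \emph{candidate} outer sides of
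$\Pi_{V_2}$, such that the other outer sides miss the present $C$ and all later ones. When $\Pi_{V_2}$ is
rebuilt, all its outer sides become candidates.

Again let $i=h,2h,4h,\dots$. If there are at most $2i$ candidates, keep them all and stop. Otherwise let
$w$ be the vertex after the first $i$ candidates, and $w'$ the vertex before the last $i$. If no $y\in C$
satisfies $w\preceq y$, only the first $i$ candidates can meet $C$; keep these and stop. If no $y'\in C$
satisfies $y'\preceq w'$, keep the last $i$ and stop. Each round costs $\bO(h)$, so the rebuild costs
$\bO(i)$ for the final $i$. If $i=h$, we charge the sides of $\Pi_{V_1}$.

Suppose that $i>h$. The vertices of the previous round then satisfy $w\preceq y$ and $y'\preceq w'$ for
some $y,y'\in C$. If this is the last rebuild of $\Pi_V$ that uses the present $\Pi_{V_2}$, we charge the
sides of $\Pi_{V_2}$. Otherwise the next rebuild is again of Case 3, and the recursion on $V_1$ can report
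a test $e$ that has just been passed for the first time. No shot through $V_1$ that ends in the present
$C$ passes $e$, but every shot that ends in a later $C$ does. Recall that the inverse maps preserve
$\preceq$.
\begin{itemize}
\item If $e$ tests $p$, no shot ending at a point $\preceq y$ passes $e$. So the first $i/2$ candidates
miss every later $C$.
\item If $e$ tests $x$, no shot ending at a point $\succeq y'$ passes $e$. So the last $i/2$ candidates
miss every later $C$.
\end{itemize}
At the start of that next rebuild we remove these $i/2$ candidates and charge them. This completes the
nondecreasing case.

For a nonincreasing sequence, replace each state $z$ by $z-(\eta,\eta)$. For all sufficiently small
$\eta>0$, the new shots have the same digits and never read a value equal to $c_0$ or $c_1$. Reflection
in the origin turns ramps into ramps. In the absence of ties, it turns shots into shots and digit $d$
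into $2-d$. It thus reduces the problem to the nondecreasing case. We treat $\eta$ symbolically. All
normals and matrices are independent of $\eta$, so offsets and vertex coordinates are affine in $\eta$
and are compared lexicographically in $\bO(1)$ time.
\end{proof}

In Algorithm \ref{alg:search} the shots approach from both sides, and we learn the side only after the
shot has been evaluated.

\begin{proposition}\label{prop:shots}
Let states $z^-\le z^+$ entering a block be given. Consider $g$ requests, each for the shot from a state
$z$ with $z^-\le z\le z^+$. After the shot is reported, and before the next request, we are told that $z$
replaces either $z^-$ or $z^+$. All requests can be served in $\bO(k\log k+g)$ total time.
\end{proposition}

\begin{proof}
Keep two copies of the structure of Lemma \ref{lem:rising}, one for the successive values of $z^-$ and one
for those of $z^+$. On a request, run both copies on $z$, alternating single instructions and logging
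memory writes. Stop when one finishes, and report its result. When the side is announced, complete the
run of the corresponding copy and undo the run of the other. Label nodes already created are not
reclaimed. The time spent is at most a constant times that of the retained run. The retained runs of each
copy process a monotone sequence, so Lemma \ref{lem:rising} bounds their total.
\end{proof}

\subsection{Running time}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:plq}, a deterministic algorithm computes an exact minimizer of \eqref{eq:main},
or correctly reports that none exists, in $\bO(N\log\log N)$ time.
\end{theorem}

\begin{proof}
Construct the stages of Proposition \ref{prop:reduce} and shoot from both ends of $\Gamma_0$. If these
shots violate part (i), there is no minimizer. Otherwise call {\bf search}$(\{1,\dots,m\},\Gamma_0)$, and
answer low exactly when the state of the probe has $p<0$. Then $p(z^-)\le0\le p(z^+)$ throughout. By
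Theorem \ref{thm:search} and Lemma \ref{lem:segment}, we obtain a segment $[z^-,z^+]\subseteq\Gamma_m$
with a common label $\tau$. Choose a point on it with $p=0$. The maps at the leaves of $\tau$ give its
ancestors in $\bO(m)$ time, and these form a trajectory with $p=0$ at both ends. Read off $u$ and check
\eqref{eq:kkt} in $\bO(N)$ time. If the check succeeds, we have a minimizer. If it fails, there is none,
by Proposition \ref{prop:reduce}(ii).

We next verify that Proposition \ref{prop:shots} applies to each block $B$. Regard the two initial shots
as answered low and high. Any further shot through $B$ is requested by a window $W$ with $B\subseteq W_2$,
during its call on $W_1$. We classify the shot by the answer that $W$ gives to $W_1$. While $W$ is being
searched, larger windows shoot only through stages to the right of $W$. So this answer arrives before the
next shot through $B$.

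By induction from the root, when {\bf search}$(W,[a,b])$ starts, the latest low and high shots through
each block of $W$ are parts of the shots from $a$ and $b$. This is inherited directly by $W_1$. It holds
for $W_2$ because $a'$ and $b'$ are the final bracket states of $W_1$. Each question of $W_1$ lies in its
current bracket, so by Lemma \ref{lem:order} each new shot enters $B$ between the latest low and high
shots. This is the required hypothesis. It also shows that line \ref{ln:init} needs no new shot: its
probes are assembled from stored results in $\bO(|W|/k)$ time.

We now add up the costs. If $k=m$, only line \ref{ln:block} is used, at cost $\bO(m\log k)$. Otherwise
$k\ge L^4$, and there are three contributions.
\begin{enumerate}
\item A block lies in at most $L$ larger windows and receives at most $Lq=\bO(k)$ requests. By
Proposition \ref{prop:shots}, all shots cost $\bO(m\log k)$. Joining the labels of blocks, executing line
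\ref{ln:init} and answering questions add $\bO(Lq\,m/k)=\bO(m)$.
\item In line \ref{ln:block} we have $D\le2k$. These calls cost $\bO(k\log k)$ each, and $\bO(m\log k)$
in total.
\item In lines \ref{ln:f1} and \ref{ln:f2} the labels differ in at most $|W|/L^3$ stages, so
$D\le(L+1)|W|/L^3$. Such a call costs $\bO(|W|/L)$, and each window makes at most one. Summing over the at
most $L$ levels gives $\bO(m)$.
\end{enumerate}
Since $k<2L^4$ and $m=\bO(N)$, the total is $\bO(N\log\log N)$.
\end{proof}

\begin{remark}
For squared losses with the regularizer \eqref{eq:gnio}, the $\bO(n)$ algorithms of
\cite{Johnson,KPR,YCL} remain faster. The updating formula of \cite{YCL} also holds for losses that are
not piecewise quadratic, where its cost depends on how univariate problems are solved.
\end{remark}

\section{Applications}\label{sec:app}

\begin{corollary}
Each of the following problems can be solved exactly in $\bO(n\log\log n)$ time.
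\begin{enumerate}
\item[(a)] Lipschitz isotonic regression \eqref{eq:lir}, also with absolute, quantile or Huber losses.
\item[(b)] GNIO with any of these losses, with bounds on the variables and their differences, and with
additional quadratic or Huber penalties on the differences.
\item[(c)] Lot-sizing over $n$ periods with continuous quantities, linear production costs, nonnegative
linear holding and backorder costs, production capacities and inventory bounds.
\item[(d)] Minimization of $x^\top Hx+\sum_i f_i(x_i)$, where $H$ is symmetric, positive semidefinite and
tridiagonal, and each $f_i$ satisfies Assumption \ref{as:plq} with $\bO(1)$ pieces. This includes linear
terms, box constraints and $\ell_1$ penalties.
\end{enumerate}
\end{corollary}

\begin{proof}
Problems (a) and (b) are instances of \eqref{eq:main} with $N=\bO(n)$. In (c), take cumulative production
as the variable. Production costs and capacities then concern consecutive differences. Inventory costs,
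inventory bounds and the initial and final conditions concern single variables.

For (d), symmetric elimination gives, in $\bO(n)$ time,
\[
x^\top Hx=\sum_{i<n}d_i(x_i+l_ix_{i+1})^2+d_nx_n^2,\qquad d_i\ge0 .
\]
A zero pivot has a zero row by semidefiniteness, and we then take $l_i=0$. Substitute $x_i=\theta_iy_i$,
where $\theta_1=1$, $\theta_{i+1}=-\theta_i/l_i$ if $l_i\ne0$, and $\theta_{i+1}=1$ otherwise. Each square
becomes a nonnegative multiple of $(y_{i+1}-y_i)^2$ or of $y_i^2$, so Theorem \ref{thm:main} applies.
\end{proof}

Parts (a) and (c) improve the $\bO(n\log n)$ bounds of \cite[Theorem 4.4]{APS} and \cite{AH},
respectively.

\section{Conclusions}\label{sec:concl}

We have shown that chain problems with arbitrary convex piecewise quadratic losses and regularizers can be
solved in $\bO(N\log\log N)$ time. Neither the special form of the nearly isotonic regularizer nor a
decomposition into minimum cut problems is needed to beat sorting. The result is a worst-case bound in
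exact arithmetic, and we have not tested the algorithm numerically. We do not know whether $\bO(N)$ time
is possible for general regularizers, or whether our bound for them extends to trees.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:bound}}

In coordinates $(t,v)$, a nonvertical edge of $G_j$ is given by $v=\alpha t+\omega$ with $\alpha\ge0$,
together with bounds on $t$. A vertical edge is given by $t=\omega$ and bounds on $v$. Let $\Lambda\ge2$
bound the absolute values of all vertex coordinates, all $\omega$, all $\alpha$, and the reciprocals of
all nonzero $\alpha$. Put
\[
U=\nu\Lambda^{\nu+1}(\Lambda+1)^\nu,\qquad M=3U .
\]
This takes $\bO(N)$ operations, and all vertices lie in $(-M,M)^2$.

Suppose that \eqref{eq:kkt} has a solution, and for each $j$ fix an edge of $G_j$ containing its $j$th
point. The solutions that use these edges form a nonempty polyhedron in $\R^\nu$. Define the tridiagonal
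matrix $T$ by $(Tu)_j=u_{j-1}+\alpha_ju_j-u_{j+1}$, where $\alpha_j$ is the slope of the chosen edge, or
zero if that edge is vertical. Up to sign, every constraint of the polyhedron has a row of $T$ or of the
identity matrix as its coefficient vector. Its right-hand side has absolute value at most $\Lambda$.

We claim that every nonzero minor of $T$ has absolute value in $[\Lambda^{-\nu},(\Lambda+1)^\nu]$.
Consider rows $i_1<\dots<i_h$ and columns $j_1<\dots<j_h$. If $i_l\ne j_l$, the submatrix is block
triangular, with the single entry $T_{i_lj_l}\in\{0,\pm1\}$ as a diagonal block. Hence a nonzero minor is,
up to sign, a product of principal minors on disjoint intervals of indices. On an interval, the leading
principal minors satisfy $D_i=\alpha_iD_{i-1}+D_{i-2}$. So such a minor of order $l$ is at most
$(\Lambda+1)^l$, and is a sum of products of at most $l$ slopes, all with positive sign. If it is nonzero,
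it is at least $\Lambda^{-l}$. This proves the claim. Expansion along identity rows gives the same bounds
for the minors of the constraint matrix.

A minimal face of a nonempty polyhedron is an affine subspace defined by linearly independent tight
constraints. Choose a nonsingular square submatrix of these constraints of full rank, and set the
variables of the other columns to zero. By Cramer's rule, the resulting solution $u^*$ satisfies
$|u^*_j|\le\nu\Lambda(\Lambda+1)^\nu\Lambda^\nu=U$. Therefore $|u^*_{j+1}-u^*_{j-1}|\le2U<M$. \qed

\end{document}
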